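\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\bf The number of sweeps of the cyclic Jacobi method\\ for random matrices with widely separated eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cyclic Jacobi method is believed to need on the order of $\log n$ sweeps for a symmetric matrix of order $n$. We study this question for positive definite matrices with Haar distributed eigenvectors and very widely separated eigenvalues; the condition number is doubly exponential in $n$. The arithmetic is exact, and the usual relative stopping test is used. We first show that, for these matrices, Jacobi's method follows an explicit particle process. We then prove that the row-cyclic method needs at least $\log_3 n-O(1)$ sweeps. If the diagonal is sorted before each sweep, it needs $c_*\ln n+O(1)$ sweeps, where $c_*\approx6.5$ is given by an explicit series. Both $O(1)$ terms are bounded in probability. In contrast, almost every cyclic order needs at least $n^{1/2-o(1)}$ sweeps with high probability. Consequences are given for the one-sided Jacobi method and for an idealized preconditioner.
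\end{abstract}

\section{Introduction}\label{sec:intro}
Jacobi's method diagonalizes a real symmetric matrix of order $n$ by plane rotations. Its cyclic versions work in sweeps, each of which visits all $N=n(n-1)/2$ pivot pairs at a cost of $O(n^3)$ operations. The method is valued for computing small eigenvalues to high relative accuracy \cite{DV}, and its running time is decided by the number of sweeps. Brent and Luk \cite{BL} conjectured, from experiments and a heuristic argument, that this number is $O(\log n)$.

The conjectured cost of $O(n^3\log n)$ is the starting point of Zhang and Bai \cite{ZB}. They precondition Jacobi's method with a low precision eigensolver, and they bound the effect of one sweep, in a general cyclic order and in the row-cyclic order, when the off-diagonal part is smaller than the eigenvalue gaps. Related methods are developed in \cite{GMS,HTWZ,SN}. The tests in \cite{ZB} use random eigenvectors and prescribed spectra. Without preconditioning, their largest sweep counts, up to $30$, occur when the spectrum is spread over many orders of magnitude. This suggests counting the sweeps for random eigenvectors in the regime where the spread is extreme.

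The existing theory does not give such a count. The row-cyclic method converges globally \cite{FH}, but the contraction factor proved in \cite{HZ} is exponentially close to one. Quadratic convergence \cite{Wilkinson,Hari} describes only the last sweeps. A single sweep can make arbitrarily little progress for suitable matrices and orders \cite{BH}. Good global rates are known for greedy and for random pivots \cite{DS}, which are not cyclic, and the complexity bounds in \cite{DLSW} are stated for one sweep. We know of no earlier random ensemble for which the growth with $n$ of the number of cyclic sweeps has been determined.

In this paper, we consider the matrices
\begin{equation}\label{eq:A}
A=X^T\diag(\lambda_1,\ldots,\lambda_n)X,
\end{equation}
where $X$ is a Haar distributed orthogonal matrix and the eigenvalues $\lambda_1>\cdots>\lambda_n>0$ satisfy
\begin{equation}\label{eq:sep}
\lambda_{k+1}^2\le 4^{-n^5}\lambda_k\lambda_n,\qquad k=1,\ldots,n-1.
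\end{equation}
An example is the spectrum $\Gamma,\Gamma^2,\Gamma^4,\ldots,\Gamma^{2^{n-1}}$ with $\Gamma\ge4^{n^5}$. We work in exact arithmetic and stop by the relative test of \cite{DV}. We obtain three results on the number $S$ of sweeps.
\begin{itemize}
\item For the row-cyclic order, $S\ge\log_3n-O(1)$ in probability (Theorem \ref{thm:lower}).
\item For the row-cyclic order with the diagonal sorted before each sweep, $S-c_*\ln n$ is bounded in probability, with an explicit $c_*\approx6.5$ (Theorem \ref{thm:sharp}).
\item For all but a fraction $n^{-n/2}$ of the cyclic orders, $S\ge c\,n^{1/2}(\ln n)^{-3/2}$ with high probability (Theorem \ref{thm:general}).
\end{itemize}
For this ensemble, then, the logarithm is really present, and logarithmic behavior depends on the special structure of the order. The scope of these results is limited. Condition \eqref{eq:sep} is far stronger than the grading of the test matrices in \cite{ZB}, and we prove nothing for spectra of moderate range. Our logarithmic upper bound also requires the sorting step.

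The proofs rest on an exact description of the iteration, with high probability, by a process of particles with levels and masses. If the masses are ignored, its rule is the ranking rule of Cai, Izumi and Wada \cite{CIW} for population protocols. The reduction uses the familiar fact that a rotation of two columns of very different lengths is nearly a Gram--Schmidt step \cite{Drmac}.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\chi_j^2$ for the chi-square law with $j$ degrees of freedom. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We put $\sigma_k=\lambda_k^{1/2}$, $\Sigma=\diag(\sigma_1,\ldots,\sigma_n)$ and $\pi_n=3n(3/4)^n$.

Section \ref{sec:pre} collects some facts from probability. Section \ref{sec:jacobi} reduces Jacobi's method to the particle process, and Section \ref{sec:count} counts the sweeps. Section \ref{sec:prec} treats preconditioning and the singular value problem. Section \ref{sec:con} lists what remains open.

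\section{Preliminaries}\label{sec:pre}
We recall two classical results; see \cite{Stewart} and \cite{Lukacs}, respectively.

\begin{lemma}\label{lem:haar}
Let $W$ be an $n\times n$ matrix with independent standard normal entries. Write $W=LX$, where $L$ is lower triangular with positive diagonal and $X$ is orthogonal. Then $X$ is Haar distributed.
\end{lemma}

\begin{lemma}\label{lem:gamma}
If $U\sim\chi_a^2$ and $V\sim\chi_b^2$ are independent, then $U+V\sim\chi^2_{a+b}$ is independent of $U/(U+V)$.
\end{lemma}

We also use the Chernoff bounds $\PP(\chi_1^2>x)\le2e^{-x/2}$ and $\PP(\chi_j^2<j/2)\le e^{-j/16}$.

In a sequence of positive numbers, call an index a \emph{record} if its term exceeds the sum of all earlier terms. The first index is always a record. Let $K$ be the last record in a sequence $\xi_1,\xi_2,\ldots$ of independent $\chi_1^2$ variables, and put $p_j=\PP(\xi_j>\xi_1+\cdots+\xi_{j-1})$.

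\begin{lemma}\label{lem:K}
The variable $K$ has an exponentially decaying tail, $\PP(K=1)>0$, and
\begin{equation}\label{eq:mu}
\mu:=\EE K=\sum_{j\ge1}\Big(1-\prod_{i\ge j}(1-p_i)\Big)\in(1,\infty).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:gamma} and induction, the ratios $\xi_j/(\xi_1+\cdots+\xi_j)$ are independent. Hence $\PP(K<j)=\prod_{i\ge j}(1-p_i)$. Moreover, $0<p_j<1$ for $j\ge2$, and
$p_j\le\EE e^{(\xi_j-\xi_1-\cdots-\xi_{j-1})/4}=\sqrt2\,(2/3)^{(j-1)/2}$. All assertions follow.
\end{proof}

Here $p_1=1$, $p_2=1/2$, $p_3=1-1/\sqrt2$, and so on. Numerical summation gives $\mu\approx3.78$. We define
\begin{equation}\label{eq:cstar}
c_*=\frac{2}{\ln\big(\mu/(\mu-1)\big)}\approx6.5 .
\end{equation}
The numerical values are not used in the proofs.

\section{Jacobi's method for widely separated eigenvalues}\label{sec:jacobi}
In this section, we fix the algorithm, introduce the particle process, and bound the distance between the two.

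\subsection{Jacobi's method}
A step with pivot $(p,q)$, $p<q$, replaces the current matrix $(a_{ij})$ by $J^T(a_{ij})J$. Here $J$ is the rotation in the $(p,q)$ plane that annihilates $a_{pq}$, with angle given by
\begin{equation}\label{eq:angle}
\tan2\theta=\frac{2a_{pq}}{a_{qq}-a_{pp}},\qquad|\theta|\le\frac\pi4,
\end{equation}
and $\theta=0$ if $a_{pq}=0$. We consider three strategies.
\begin{itemize}
\item[(G)] A general cyclic order: every sweep visits the $N$ pairs in the same fixed order.
\item[(R)] The row-cyclic order $(1,2),\ldots,(1,n),(2,3),\ldots,(n-1,n)$.
\item[(RS)] The row-cyclic order, with a symmetric permutation before each sweep that puts the diagonal in decreasing order.
\end{itemize}
Fix any tolerance $\epsilon$ with $2^{-n^4}\le\epsilon\le1/2$. We denote by $S$ the number of the first sweep at whose end
\begin{equation}\label{eq:stop}
|a_{pq}|\le\epsilon\sqrt{a_{pp}a_{qq}}\qquad\mbox{for all }p\ne q.
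\end{equation}

\subsection{The ranking process}
There are $n$ particles, in positions $1,\ldots,n$. Each has a \emph{level} and a \emph{mass}. Let $\xi_{k,i}$, $k,i\ge1$, be independent $\chi_1^2$ variables. The $i$th particle to arrive at level $k$ is given the mass $\xi_{k,i}$. At the start, all particles arrive at level $1$.

At the pivot $(p,q)$, nothing happens if the two particles have different levels. If both have level $k$, there is a \emph{contest}. The heavier particle stays at level $k$ and takes the sum of the two masses. The lighter one moves to level $k+1$, where it is given a new mass. Under (RS), the particles are sorted before each sweep by increasing level, and within a level by decreasing mass. Let $T$ be the number of sweeps needed to make all levels distinct.

In a row-cyclic sweep, the pivots $(p,p+1),\ldots,(p,n)$ form \emph{row} $p$. Particle $p$ is the \emph{leader} of this row, and the later particles are its \emph{followers}.

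\begin{lemma}\label{lem:facts}
{\rm(i)} The occupied levels always form an interval $\{1,\ldots,k\}$, and the largest mass on a level never decreases.
{\rm(ii)} Each sweep leaves one particle on the lowest level that held more than one. Hence $T\le n-1$. There are exactly $N$ contests in all.
{\rm(iii)} A row raises the highest occupied level by at most one.
\end{lemma}
\begin{proof}
The winner of a contest stays on its level, which gives (i). The level in (ii) receives no new particles, and any two particles that remained on it would have met. Each contest raises the sum of the levels by one, and this sum goes from $n$ to $n+N$. For (iii), each follower is met once in a row, so all contests of the row occur on levels that were occupied at its start.
\end{proof}

This process can be carried out on a nonsingular matrix. Define the level of a column as the index of its first nonzero entry, and its mass as the square of that entry. The \emph{elimination step} at $(p,q)$ does nothing if columns $p$ and $q$ have different levels. Otherwise it rotates them, by an angle of modulus at most $\pi/4$, so as to annihilate the smaller of the two leading entries.

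\begin{lemma}\label{lem:realize}
Let $W=LX$ be as in Lemma {\rm\ref{lem:haar}}. Under each of the three strategies, the elimination steps applied to $W$ realize the ranking process. Applied to $X$, they give the same rotations and levels, and the masses on level $k$ are divided by $l_{kk}^2$.
\end{lemma}
\begin{proof}
Given all leading entries seen so far, the entries below the current leading entries are independent standard normal variables. This is true at the start. A rotation combines two columns of equal level by an angle that is already known, so it preserves the property, and so does sorting. After a contest on level $k$, entry $k+1$ of the losing column is therefore an independent normal variable, and it is nonzero almost surely. The winner's mass is the sum of the two old masses. This proves the first assertion. Multiplication by $L$ preserves the level $k$ of a column and multiplies its leading entry by $l_{kk}$, which proves the second.
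\end{proof}

\subsection{Error analysis for one step}
If $V$ is the product of the Jacobi rotations and permutations applied so far, then the current matrix is the Gram matrix of the columns of $\Sigma Y$, where $Y=XV$. We compare $Y$ with the matrix $Z$ obtained from $X$ by the elimination steps. Put $\delta=2^{-n^5}$ and $\gamma=2^{-5n}$. By \eqref{eq:sep},
\begin{equation}\label{eq:sigma}
\sigma_{k+1}^2\le\delta\sigma_k\sigma_n,\qquad\sigma_{k+1}\le\delta\sigma_k.
\end{equation}

Let $y_j$ and $z_j$ be the columns of the orthogonal matrices $Y$ and $Z$. Put $g_j=\Sigma y_j$ and $a_{pq}=g_p^Tg_q$. If $z_j$ has level $k$, let $r_j$ consist of the first $k-1$ entries of $g_j$. We say that $Y$ is \emph{$\eta$-close} to $Z$ if
\[
\|y_j-z_j\|\le\eta\quad\mbox{and}\quad\|r_j\|\le\eta\sigma_n\qquad\mbox{for all }j.
\]

\begin{lemma}\label{lem:step}
Let $n\ge6$ and $\delta\le\eta\le\gamma^2/100$, and let $Y$ be $\eta$-close to $Z$. Suppose that all masses of $Z$ are at least $\gamma$, and that any two masses on one level differ by at least $\gamma$.
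\begin{itemize}
\item[\rm(i)] Sorting the $a_{jj}$ in decreasing order gives the same permutation as sorting the particles.
\item[\rm(ii)] The ratio $|a_{pq}|/\sqrt{a_{pp}a_{qq}}$ exceeds $1/2$ if $z_p$ and $z_q$ have the same level, and it is at most $2\eta/\gamma^2$ otherwise.
\item[\rm(iii)] Apply a Jacobi step to $Y$ and the elimination step with the same pivot to $Z$. If the loser, when there is one, moves by exactly one level, then the new $Y$ is $(10\eta/\gamma)$-close to the new $Z$.
\end{itemize}
\end{lemma}
\begin{proof}
For a column of level $k$ we have $|y_{kj}|\ge\sqrt\gamma-\eta\ge\gamma$. Thus $\gamma\sigma_k\le\|g_j\|\le2\sigma_k$. If $p$ and $q$ both have level $k$, where $p=q$ is allowed, then
\begin{equation}\label{eq:same}
|\sigma_k^{-2}a_{pq}-z_{kp}z_{kq}|\le2\eta+\eta^2+\delta^2\le3\eta.
\end{equation}
If $p$ has level $k$ and $q$ has level $k'>k$, then \eqref{eq:sigma} gives
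\begin{equation}\label{eq:diff}
|a_{pq}|\le\|g_p\|\|r_q\|+\sigma_{k'}^2\le\frac{2\eta}{\gamma}\sigma_n\|g_p\|,
\qquad a_{qq}\le\frac{4\delta^2}{\gamma^2}a_{pp}\le\frac12a_{pp}.
\end{equation}
Assertion (i) follows because $6\eta<\gamma$. For equal levels, the ratio in (ii) is at least $(1-3\eta/\gamma)/(1+3\eta/\gamma)>1/2$. For different levels we use \eqref{eq:diff} and $\|g_q\|\ge\gamma\sigma_n$.

We turn to (iii). Suppose first that the levels differ, and name the indices as in \eqref{eq:diff}. The matrix $Z$ does not change. By \eqref{eq:angle}, $|\theta|\le2|a_{pq}|/a_{pp}$. Each of $g_p$ and $g_q$ therefore moves by at most $2|\theta|\|g_p\|\le8\eta\sigma_n/\gamma$, and each of $y_p$ and $y_q$ moves by at most $8\eta/\gamma$. This proves (iii) in this case.

Now let both levels be $k$. Then $k<n$, since $Z$ is nonsingular. The elimination angle is the angle \eqref{eq:angle} for the rank one matrix $(z_{kp},z_{kq})^T(z_{kp},z_{kq})$. By \eqref{eq:same}, the vectors
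\[
\sigma_k^{-2}(a_{qq}-a_{pp},\,2a_{pq})\quad\mbox{and}\quad(z_{kq}^2-z_{kp}^2,\,2z_{kp}z_{kq})
\]
differ by at most $9\eta$, and the first coordinate of the second has modulus at least $\gamma$. So the two rotation angles differ by at most $\frac12\arcsin(9\eta/\gamma)\le9\eta/\gamma$. Marking the new columns by primes, we get
\[
\|y_j'-z_j'\|\le\sqrt2\eta+9\eta/\gamma\le10\eta/\gamma,\qquad j=p,q.
\]
The first $k-1$ entries of $g_p'$, and those of $g_q'$, have norm at most $\sqrt2\eta\sigma_n$. It remains to bound entry $k$ of the losing column, say $q$. We have $|g'_{kp}|\ge(\sqrt\gamma-10\eta/\gamma)\sigma_k\ge\gamma\sigma_k$. Since $g_p'$ and $g_q'$ are orthogonal,
\[
\gamma\sigma_k|g'_{kq}|\le2\eta^2\sigma_n^2+\sigma_{k+1}^2\le2\sigma_{k+1}^2\le2\delta\sigma_k\sigma_n.
\]
Hence $\|r_q'\|\le(\sqrt2\eta+2\delta/\gamma)\sigma_n\le10\eta\sigma_n/\gamma$.
\end{proof}

Iterating this estimate identifies the two sweep counts.

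\begin{theorem}\label{thm:reduction}
Let $A$ satisfy \eqref{eq:A} and \eqref{eq:sep}. For each of the strategies {\rm(G)}, {\rm(R)} and {\rm(RS)}, Jacobi's method and the ranking process can be coupled so that $\PP(S\ne T)\le\pi_n$.
\end{theorem}
\begin{proof}
We may assume $n\ge6$, since otherwise $\pi_n>1$. Use the coupling of Lemma \ref{lem:realize}. The $\chi_1^2$ density is decreasing, so an interval of length $2x$ has probability at most $2\sqrt x$. By a union bound and Markov's inequality, with probability at least $1-2n(3/4)^n-n^22^{-n}\ge1-\pi_n$ we have
\[
\Big|\sum_{i=1}^ne_i\xi_{k,i}\Big|\ge16^{-n}\quad\mbox{for all }k\le n\mbox{ and }0\ne e\in\{-1,0,1\}^n,
\qquad\|W\|_F^2\le2^n.
\]
The masses on level $k$ are sums over disjoint sets of the $\xi_{k,i}$, and $l_{kk}^2\le\|W\|_F^2$. Thus the assumptions of Lemma \ref{lem:step} on $Z$ hold at all times.

We start with $Y=Z=X$ and $\eta=\delta$. In at most $n^3/2$ steps, $\eta$ grows to at most $\delta(10/\gamma)^{n^3/2}\le2^{-n^5/2}$. So Lemma \ref{lem:step} applies throughout the first $T\le n-1$ sweeps, and $2\eta/\gamma^2\le2^{-n^4}$. By part (i), the sorting permutations agree. By part (ii), the test \eqref{eq:stop} holds exactly when all levels are distinct.
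\end{proof}

\begin{remark}
On the event used in the proof, no column has level $n$ before the last contest. Until then the smallest diagonal entry is at least $(\gamma/\delta)^2\lambda_n$. Hence all $S$ sweeps are needed to obtain even the order of magnitude of $\lambda_n$. The proof also applies if pivots that already satisfy \eqref{eq:stop} are skipped. In that case the number of sweeps is the same, although only $N$ rotations are performed.
\end{remark}

\section{The number of sweeps}\label{sec:count}
By Theorem \ref{thm:reduction}, it suffices to study $T$. We shall use the following observation. Given the state at the start of a sweep, the times at which particles arrive at level $k$ during that sweep depend only on the masses on the levels below $k$.

\subsection{The general cyclic order}
We show that a typical order produces far fewer than $N$ contests in any sweep. The first step of the proof is a backward recursion of the kind used for queues in series \cite{GW}.

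\begin{lemma}\label{lem:random}
Let $n\ge3$. From any state, perform one sweep in a uniformly random order. With probability at least $1-n^{1-3n}$, it contains at most $C(n\ln n)^{3/2}$ contests.
\end{lemma}
\begin{proof}
Let $n_k$ be the initial number of particles on level $k$. Let $f_k(t)$ count the contests on level $k$ in the first $t$ steps, with $f_0=0$. After step $t$, level $k$ holds $n_k+f_{k-1}(t)-f_k(t)$ particles. Put $H=\sum_{j=1}^N1/j\le3\ln n$.

Fix an integer $M\in[1,n]$. Call a contest \emph{small} if its level holds at most $M$ particles just before it. Let $s_k(U)$ count the small contests on level $k$ in a time interval $U$. If $t'\le t$ is the last time of a contest on level $k$ that is not small, then
\[
f_k(t)\le s_k((t',t])+n_k-M+f_{k-1}(t').
\]
If there is no such time, then $f_k(t)=s_k((0,t])$. Iterating from $t=N$, we obtain an interval $I$ of levels with top $k$, and adjacent disjoint time intervals $U_i$, $i\in I$, such that
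\begin{equation}\label{eq:path}
f_k(N)\le\sum_{i\in I}\big(s_i(U_i)+n_i\big)-(|I|-1)M.
\end{equation}

Consider a fixed family of $B$ disjoint intervals of levels, each with time intervals of this form. Let $s$ be the sum of all the corresponding $s_i(U_i)$. At step $t$, at most $B$ levels contribute to $s$, and the pivot is uniform among $N-t+1$ pairs. The conditional probability that $s$ increases is therefore at most $BM^2/(2(N-t+1))$. It follows that $\EE e^s\le e^{BM^2H}$. There are at most $(3(N+1))^n\le n^{3n}$ families. Thus, with probability at least $1-n^{1-3n}$,
\begin{equation}\label{eq:families}
s\le BM^2H+6n\ln n\qquad\mbox{for all families and all }M.
\end{equation}

Assume \eqref{eq:families}, and consider the levels with $f_k(N)>2M^2H$. Take the interval in \eqref{eq:path} for the highest of them, then the interval for the highest one not yet covered, and so on. This gives $B$ disjoint intervals of total length $a$ that cover all these levels. Summing \eqref{eq:path}, we find
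\[
2BM^2H+(a-B)M\le s+n\le BM^2H+7n\ln n.
\]
Since $BM^2H\ge BM$, we conclude that $\#\{k:f_k(N)>2M^2H\}\le7n\ln n/M$. As $f_k(N)<n$,
\[
\sum_kf_k(N)\le2Hn+\sum_{1\le M\le\sqrt{n/(2H)}}\frac{7n\ln n}{M}\,2H(2M+1)\le C(n\ln n)^{3/2}.\qedhere
\]
\end{proof}

A cyclic method reuses its order, so the state and the order become dependent. The probability in Lemma \ref{lem:random} is close enough to one to overcome this.

\begin{theorem}\label{thm:general}
Let $n\ge3$, and let $A$ satisfy \eqref{eq:A} and \eqref{eq:sep}. For all but a fraction $n^{-n/2}$ of the $N!$ cyclic orders, strategy {\rm(G)} satisfies
\[
\PP\big(S\ge c\,n^{1/2}(\ln n)^{-3/2}\big)\ge1-n^{2-n/2}-\pi_n.
\]
\end{theorem}
\begin{proof}
Call the number of variables $\xi_{k,i}$ in the mass of a particle its \emph{count}. Fix an order. By Lemma \ref{lem:gamma} and induction, given the outcomes of all past contests, the masses are independent, and a particle of count $j$ has a $\chi_j^2$ mass. The levels and counts at the ends of the sweeps therefore form a Markov chain with at most $n^{2n}$ states.

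For an order $\mathcal O$ and a state $u$, let $F(\mathcal O,u)$ be the probability that the next sweep exceeds the bound of Lemma \ref{lem:random}. The average of $\sum_uF(\mathcal O,u)$ over all orders is at most $n^{1-n}$. Outside a fraction $n^{-n/2}$ of the orders, we thus have $F(\mathcal O,u)\le n^{1-n/2}$ for every $u$. For such an order, all of the at most $n-1$ sweeps obey the bound with probability at least $1-n^{2-n/2}$. Since $N$ contests are needed, Theorem \ref{thm:reduction} completes the proof.
\end{proof}

\subsection{The row-cyclic order}
If every leader won all its contests, one row-cyclic sweep would finish the process. However, the first contest on a new level is a fair coin toss. This alone forces logarithmically many sweeps.

\begin{theorem}\label{thm:lower}
Let $A$ satisfy \eqref{eq:A} and \eqref{eq:sep}. Under strategy {\rm(R)}, for all $t\ge1$,
\[
\PP(S<\log_3n-t)\le C/t+\pi_n.
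\]
\end{theorem}
\begin{proof}
Suppose that a sweep raises the highest occupied level from $k_0$ to $k_0+x$. Put $r=n-k_0$. By Lemma \ref{lem:facts}(i), at most $r$ particles ever rise above $k_0$.

For $k\ge k_0$, let $\tau_k$ be the first row of the sweep in which a follower loses on level $k$. A contest on a level $k>k_0$ needs a follower on that level, so it occurs in a row later than $\tau_{k-1}$. In particular, $\tau_k$ exists for $k_0\le k\le k_0+x-2$.

Let $b_k=1$ if the first contest on level $k>k_0$ is won by the follower, and $b_k=0$ otherwise. The two participants are determined by the lower levels, and both still have their arrival masses. If the sweep has no contest on level $k$, define $b_k$ by comparing $\xi_{k,1}$ with $\xi_{k,2}$. The $b_k$ are then independent fair coins.

If $b_k=1$, the row of the first contest lies strictly between $\tau_{k-1}$ and $\tau_k$. Hence $(\tau_{k-1},\tau_k]$ contains at least $1+b_k$ rows whose leaders rise above $k_0$. Different rows have different leaders, so
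\[
\sum_{k=k_0+1}^{k_0+x-2}(1+b_k)\le r.
\]
Apply Hoeffding's inequality to the first $\lceil2r/3+r^{2/3}\rceil$ coins. With probability at least $1-\exp(-r^{1/3})$, the new value of $r$ is at least $\phi(r):=r/3-r^{2/3}-2$.

We may assume that $t$ is large and $n>t$. Put $\rho_0=n-1$, and $\rho_{i+1}=\phi(\rho_i)$ as long as $\rho_i\ge t$. Since $\phi$ is increasing on this range, we have $r\ge\rho_i>0$ after sweep $i$ for all these $i$, except with probability $\sum_i\exp(-\rho_i^{1/3})\le C/t$. Finally, $\ln\rho_{i+1}=\ln\rho_i-\ln3+O(\rho_i^{-1/3})$, so the sequence has at least $\log_3(n/t)-C\ge\log_3n-t$ terms.
\end{proof}

\subsection{The row-cyclic order with sorting}
Under (RS), sweeps work in pairs. Suppose that $m$ particles share a level. The first sweep spreads them over about $m/\mu$ levels and leaves one heavy particle on each. In the second sweep, the other particles lose to all these heavy particles in turn, and almost all of them gather on a single level again. We begin with two deterministic lemmas, one for each sweep.

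\begin{lemma}\label{lem:pack}
Suppose that, when row $p+1$ begins, the particles $p+1,\ldots,p+j$ all have level $k$. Let $J$ be the last record in the sequence of their masses. Then particle $p+J$ beats $p+J+1,\ldots,p+j$ in its row, and these have no contests in rows $p+1,\ldots,p+J-1$. Each of $p+1,\ldots,p+J-1$ has a level in $[k+1,k+J-1]$ just after it meets $p+j$.
\end{lemma}
\begin{proof}
Particle $p+1$ beats its followers until it meets the next record, which beats it and takes the accumulated mass. The particles before this record are now above level $k$, so their rows do not affect the rest of the group. The argument repeats from one record to the next. Within the group, the $J-1$ losers afterwards have contests only with each other. They enter at level $k+1$, and each level they reach retains one of them until it has met $p+j$.
\end{proof}

In a sorted state, we call the first, and thus heaviest, particle of a level its \emph{head}.

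\begin{lemma}\label{lem:climb}
Let a sweep start from a sorted state with $n_k$ particles on level $k$, where $n_k=1$ for $k<k_0$. Let $k_1\ge k_0$ be an occupied level. Suppose that all masses drawn in the sweep on levels in $[k_0,k_1]$ are at most $b$. Suppose also that, for every $k\in[k_0,k_1]$, the heads of the levels $k,\ldots,\min\{k+n_k,k_1\}$ have masses greater than $n_kb$.

Then none of the heads of $k_0,\ldots,k_1$ loses. Every other particle of these levels rises above $k_1$ before it meets a particle that started above $k_1$. If it started on level $k$ and $k+n_k\le k_1$, it does so in its own row, by losing to the head of level $k_1$.
\end{lemma}
\begin{proof}
Argue by induction on time, and let $G_k$ be the particles of level $k$ other than the head. An earlier leader meets this head just before $G_k$, and so it is not on level $k$ when it passes $G_k$. The members of $G_k$ thus have their first contests with their own head, and they lose. Next they have contests among themselves, which give levels below $k+n_k$ and masses below $n_kb$. Each of them then meets the later heads in order of level. If its level is at most $k_1$, it loses to the head of that level by assumption. It loses to each further head up to $k_1$ because its new mass is at most $b$.
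\end{proof}

We call a sorted state \emph{regular of size $m$} if the following hold, with $\ell=n-m+1$ and $d=m^{1/10}$.
\begin{itemize}
\item[(a)] Level $\ell$ holds at least $m-d$ particles, and their total mass is at least $m/4$.
\item[(b)] For some level $\ell_0\in[\ell-d,\ell]$, each level below $\ell_0$ holds one particle, and the heads of the levels $\ell_0,\ldots,\ell-1$ have masses at least $m/4$.
\item[(c)] The total mass above level $\ell$ is at most $d$.
\end{itemize}

\begin{proposition}\label{prop:two}
Start {\rm(RS)} from a regular state of size $m\ge C$. With probability at least $1-C/m$, the sorted state after two sweeps is regular of a size $m'$ with
\[
|m'-(1-1/\mu)m|\le Cm^{2/3}.
\]
\end{proposition}
\begin{proof}
All inequalities below are meant for large $m$. Put $w=\lceil(\ln m)^2\rceil$. Call the particles that start on level $\ell$ the \emph{body}, and those that start above it the \emph{tail}. Call the particles below $\ell$ that are not heads \emph{stragglers}. The stragglers come before the body, and the tail comes after it. By (a), there are at most $d$ stragglers and tail particles together.

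\smallskip\noindent\emph{Step 1: a likely event.}
For $k>\ell$, let $o_k$ be the number of all arrivals at level $k$ before the last row of the first sweep that brings a particle to $k$. If there is no such row, let $o_k$ count the arrivals before the sweep. Let $K_k$ be the last record of $\xi_{k,o_k+1},\xi_{k,o_k+2},\ldots$. Since $o_k$ is determined by the initial state and the lower levels, the $K_k$ are independent copies of $K$.

Call a level $k>\ell+w$ \emph{clean} if $K_{k-i}\le i$ for $i=1,\ldots,w$. This has probability at least $\prod_{i\ge1}\PP(K\le i)>0$, by Lemma \ref{lem:K}. These events are independent for levels at least $w$ apart. By Chernoff bounds, the following hold together with probability at least $1-C/m$.
\begin{itemize}
\item[(E1)] On each level in $[\ell_0,n]$, the next $2m$ unused masses are at most $w/4$, and any $j\ge w$ consecutive ones among them have sum at least $j/2$.
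\item[(E2)] $K_k\le w$ for $\ell<k\le n$, and $|K_{\ell+1}+\cdots+K_{\ell+j}-\mu j|\le m^{2/3}$ for $j<m$.
\item[(E3)] Any $w^3$ consecutive levels in $(\ell+w,n]$ include a clean one.
\end{itemize}
The rest of the proof is deterministic. By (E1), a particle that has collected $w$ consecutive new masses beats every particle that has only a new arrival mass.

\smallskip\noindent\emph{Step 2: the rows of the stragglers.}
By Lemma \ref{lem:climb} for $[\ell_0,\ell-1]$, all stragglers reach level $\ell$ or higher before they meet the body. The levels below $\ell$ are left with one particle each.

Along the body, the levels stay nonincreasing. Indeed, a leader beats an initial part of the segment on its own level, and after a loss it is above all remaining body particles. We claim that, after the rows of $i$ stragglers, all body particles beyond the first $iw$ have a common level. If that level exceeds $\ell$, they carry consecutive new masses and have had no contest on it. On level $\ell$ the claim holds because a leader either loses to the head or beats the whole body. On a higher level, a leader that beats the next $w$ of these particles beats all of them. This proves the claim by induction.

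Call the level of the last body particle the \emph{current level}. Call the leader that beats this particle on level $k$ the \emph{sweeper} of $k$, and let $h_k$ be its position. Let $\ell_1\le\ell+d$ be the current level after the rows of the stragglers. The body particles on level $\ell_1$ form a final segment of the body. By Lemma \ref{lem:pack} and the claim, $h_{\ell_1}$ is among the first $(d+1)w$ positions of the body.

\smallskip\noindent\emph{Step 3: the tail joins the body.}
Put $\ell_2=\ell+\lfloor m^{1/4}\rfloor$. For $\ell_1<k\le\ell_2$, all body particles after $h_{k-1}$ arrive at level $k$ in row $h_{k-1}$. Lemma \ref{lem:pack} and (E1) give $h_k-h_{k-1}\le w$. Thus at most $m^{1/3}$ particles of levels at least $\ell_0$ have positions up to $h_{\ell_2}$, and the sweepers of $\ell,\ldots,\ell_2$ have masses at least $m/4$.

On each of these levels, the body particles after $h_{\ell_2}$ have a contest only with the sweeper. By (c), a tail particle on such a level has mass at most $d+(m^{1/3}+d)w/4<m/4$. So every sweeper beats all tail particles on its level, and the tail never falls below the current level. It follows that $h_{k-1}$ is the last row that brings particles to level $k$. Therefore
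\begin{equation}\label{eq:renewal}
h_k-h_{k-1}=K_k,
\end{equation}
and the leaders strictly between $h_{k-1}$ and $h_k$ leave the body on levels in $[k+1,k+K_k-1]$.

Say that a tail particle has \emph{joined} if it is on the current level. After row $h_{\ell_1}$, such a particle has contests only with sweepers, so it stays joined. By Lemma \ref{lem:facts}(iii), all levels are at most $\ell+3dw$ after row $h_{\ell_1}$. Later leaders enter the tail less than $w$ levels above the current level, and they gain at most $d$ levels there. So the tail is never more than $3dw$ levels above the current level.

Let the current level be $k>\ell_1$, and let $v$ be the first tail particle that has not joined. Let $k^*$ be the first clean level with $k^*\ge k+3dw$. Until the current level reaches $k^*$, every leader leaves the body below $k^*$. Its level does not change before it meets $v$, since the earlier tail particles have joined. Hence $v$ cannot rise above $k^*$ during this time, and it has joined when the current level is $k^*$. By (E3), all tail particles join within $d(3dw+w^3)$ levels, which is before level $\ell_2$.

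\smallskip\noindent\emph{Step 4: the state after the first sweep.}
Row $h_{\ell_2}$ moves all its followers to level $\ell_2+1$. From now on we include the tail in the body, and Lemma \ref{lem:pack} and \eqref{eq:renewal} apply to all followers. Let $R$ be the first level whose sweeper has fewer than $w^4$ followers. It has at least $w^4-w$ of them, and (E2) gives
\begin{equation}\label{eq:R}
R-\ell=m/\mu+O(m^{2/3}).
\end{equation}
By (E1), each level in $[\ell,R]$ now has a particle of mass at least $w^4/4$. Each level in $[\ell,\ell+m^{1/2}]$ has one of mass at least $m/4$.

The particles up to $h_{\ell_2}$ end on levels at most $\ell+2m^{1/3}$, by Lemma \ref{lem:facts}(iii). For $\ell_2<k\le R$, the fewer than $w$ particles between $h_{k-1}$ and $h_k$ end on levels in $(k,k+w)$. The new occupation numbers thus satisfy
\[
n_k\le2m^{1/3}\quad(\ell\le k\le\ell+2m^{1/3}),\qquad n_k\le w^2\quad(\ell+2m^{1/3}<k\le R).
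\]
The set $F$ of particles above level $R$ has at most $2w^4$ members.

\smallskip\noindent\emph{Step 5: the second sweep.}
After sorting, Lemma \ref{lem:climb} applies to $[\ell,R]$ with $b=w/4$. The sweep leaves one particle on each level up to $R$. Call the particles of the levels in $[\ell,R-w^2]$ that are not heads the \emph{stream}. It has at least $m-(R-\ell+1)-3w^4$ members. Each member arrives at level $R+1$ in its own row and then meets the particles of $F$ in order.

Call such a row \emph{quiet} if no particle of $F$ loses in it. Its contests with $F$ occur on levels at most $R+|F|$, so each particle of $F$ loses at most $|F|$ times to the stream. At most $|F|^2\le4w^8$ rows of the stream fail to be quiet. Hence the first $5w^9$ rows of the stream include $w$ consecutive quiet ones.

During these $w$ rows the levels in $F$ are fixed. Their leaders therefore lose to the same particles $v_1,\ldots,v_r\in F$, where $r\ge0$ and $v_i$ is on level $R+i$. They end on level $\ell'=R+r+1$ without a contest there. Each $v_i$ has now collected $w$ consecutive new masses, so all later rows of the stream are quiet and follow the same course.

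Put $m'=n-\ell'+1$. By \eqref{eq:R}, $m'=(1-1/\mu)m+O(m^{2/3})$. At least $m'-6w^9$ consecutive members of the stream end on level $\ell'$. By (E1), the total mass on $\ell'$ is at least $m'/4$, and so is the largest mass on each level in $(R,\ell')$. This gives (a), and (b) with $R+1$ in place of $\ell_0$. At most $6w^9$ particles have risen above $\ell'$, all in these two sweeps. The total mass above $\ell'$ is therefore at most $(6w^9)^2w/4\le(m')^{1/10}$, which is (c).
\end{proof}

We can now determine the number of sweeps up to a term that is bounded in probability.

\begin{theorem}\label{thm:sharp}
Let $A$ satisfy \eqref{eq:A} and \eqref{eq:sep}, and let $c_*$ be given by \eqref{eq:mu} and \eqref{eq:cstar}. Under strategy {\rm(RS)}, for all $t\ge1$,
\[
\PP\big(|S-c_*\ln n|>t\big)\le C/t+\pi_n.
\]
\end{theorem}
\begin{proof}
It suffices to prove $\PP(|T-c_*\ln n|>Ct)\le C/t$ for large $t$. We may assume $t\le n$, because $T<n$. With probability at least $1-C/n$, the sorted initial state is regular of size $m_0=n$. Apply Proposition \ref{prop:two} repeatedly, using the Markov property, to obtain sizes $m_1,m_2,\ldots$. Stop at the first $g$ with $m_g<t$.

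The sizes decrease geometrically, so the total probability of failure is at most $C/t$. On success,
\[
\ln m_{i+1}=\ln m_i-\frac2{c_*}+O(m_i^{-1/3}),
\]
and the error terms have a bounded sum. Hence $2g=c_*\ln(n/t)+O(1)$. After $2g$ sweeps the process is not finished, since $m_g\ge ct$ is large. By (b) and Lemma \ref{lem:facts}(ii), it finishes within $2m_g<2t$ further sweeps. Theorem \ref{thm:reduction} transfers the result to $S$.
\end{proof}

\begin{remark}
De Rijk's strategy \cite{deRijk} moves the largest remaining diagonal entry to the front before every row. The proof of Theorem \ref{thm:reduction} covers it without change. Each leader then wins all its contests, so $S=1$ with probability at least $1-\pi_n$. For these matrices, the choice between pivoting before each row and sorting before each sweep changes the count by a logarithmic factor.
\end{remark}

\section{The preconditioned and one-sided Jacobi methods}\label{sec:prec}
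A low precision eigensolver, as used in \cite{ZB}, cannot be expected to resolve eigenvalues that lie below its backward error. We consider an idealized preconditioner that finds the leading eigenvectors exactly and has no further information about the others.

\begin{corollary}\label{cor:prec}
Let $A$ be as in \eqref{eq:A}. Suppose that its $m$ smallest eigenvalues satisfy \eqref{eq:sep} with $m$ in place of $n$, and let $2^{-m^4}\le\epsilon\le1/2$. Let $Q$ be an orthogonal matrix whose first $n-m$ columns are those of $X^T$ and which, given these columns, is independent of $X$. Then Theorems {\rm\ref{thm:lower}} and {\rm\ref{thm:sharp}} hold for $Q^TAQ$ with $m$ in place of $n$.
\end{corollary}
\begin{proof}
The matrix $XQ$ is the direct sum of $I_{n-m}$ and a Haar distributed orthogonal matrix of order $m$. Thus $Q^TAQ$ is the direct sum of a diagonal matrix and a matrix of order $m$ that satisfies \eqref{eq:A} and \eqref{eq:sep}. All rotations outside the second block are trivial. Inside it, the induced strategy is (R) or (RS), respectively.
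\end{proof}

In this model, the sweeps left after preconditioning are governed by the logarithm of the number of unresolved eigenvalues.

The one-sided Jacobi method applied to a matrix $G$ performs the same rotations as the two-sided method applied to $G^TG$. Sorting the diagonal then means sorting the columns by length, and \eqref{eq:stop} bounds the cosines between the columns. This gives the following consequence.

\begin{corollary}
Let $G=U\Sigma X$, where $U$ has orthonormal columns, $X$ is Haar distributed, and the numbers $\lambda_k=\sigma_k^2$ satisfy \eqref{eq:sep}. Then Theorems {\rm\ref{thm:general}}, {\rm\ref{thm:lower}} and {\rm\ref{thm:sharp}} hold for the one-sided Jacobi method applied to $G$ in exact arithmetic.
\end{corollary}

\section{Conclusions}\label{sec:con}
For Haar distributed eigenvectors and eigenvalues separated as in \eqref{eq:sep}, Jacobi's method in exact arithmetic reduces to a ranking process. The row-cyclic order needs at least logarithmically many sweeps, and with sorting between sweeps it needs $c_*\ln n+O(1)$ in probability. Almost all cyclic orders need polynomially many.

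We have not proved a logarithmic upper bound for the row-cyclic order without sorting. There, light particles from different parts of the first sweep can meet during the second, and Lemma \ref{lem:climb} does not apply. For geometric spectra, the residual of size about $\sigma_{k+1}^2/\sigma_k$ left by a contest is no longer negligible, so a different process is needed. That case, and the conjecture for well conditioned random matrices, remain open.

\begin{thebibliography}{99}\small

\bibitem{BH} E. Begovi\'c Kova\v{c} and V. Hari, Jacobi method for symmetric $4\times4$ matrices converges for every cyclic pivot strategy, arXiv:1701.02387, 2017.

\bibitem{BL} R. P. Brent and F. T. Luk, The solution of singular-value and symmetric eigenvalue problems on multiprocessor arrays, \emph{SIAM J. Sci. Statist. Comput.}, 6 (1985), 69--84.

\bibitem{CIW} S. Cai, T. Izumi and K. Wada, How to prove impossibility under global fairness: on space complexity of self-stabilizing leader election on a population protocol model, \emph{Theory Comput. Syst.}, 50 (2012), 433--445.

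\bibitem{DLSW} J. Demmel, H. Luo, R. Schneider and Y. Wang, Minimizing the arithmetic and communication complexity of Jacobi's method for eigenvalues and singular values: Part one -- serial algorithms, arXiv:2506.03466, 2025.

\bibitem{DV} J. Demmel and K. Veseli\'c, Jacobi's method is more accurate than QR, \emph{SIAM J. Matrix Anal. Appl.}, 13 (1992), 1204--1245.

\bibitem{deRijk} P. P. M. de Rijk, A one-sided Jacobi algorithm for computing the singular value decomposition on a vector computer, \emph{SIAM J. Sci. Statist. Comput.}, 10 (1989), 359--371.

\bibitem{DS} I. Detherage and R. Shah, A unified perspective on orthogonalization and diagonalization, arXiv:2505.02023, 2025.

\bibitem{Drmac} Z. Drma\v{c}, Implementation of Jacobi rotations for accurate singular value computation in floating point arithmetic, \emph{SIAM J. Sci. Comput.}, 18 (1997), 1200--1222.

\bibitem{FH} G. E. Forsythe and P. Henrici, The cyclic Jacobi method for computing the principal values of a complex matrix, \emph{Trans. Amer. Math. Soc.}, 94 (1960), 1--23.

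\bibitem{GMS} W. Gao, Y. Ma and M. Shao, A mixed precision Jacobi SVD algorithm, \emph{ACM Trans. Math. Software}, 51 (2025), Art. 5.

\bibitem{GW} P. W. Glynn and W. Whitt, Departures from many queues in series, \emph{Ann. Appl. Probab.}, 1 (1991), 546--572.

\bibitem{Hari} V. Hari, On sharp quadratic convergence bounds for the serial Jacobi methods, \emph{Numer. Math.}, 60 (1991), 375--406.

\bibitem{HZ} P. Henrici and K. Zimmermann, An estimate for the norms of certain cyclic Jacobi operators, \emph{Linear Algebra Appl.}, 1 (1968), 489--501.

\bibitem{HTWZ} N. J. Higham, F. Tisseur, M. Webb and Z. Zhou, Computing accurate eigenvalues using a mixed-precision Jacobi algorithm, \emph{SIAM J. Matrix Anal. Appl.}, 46 (2025), 2423--2448.

\bibitem{Lukacs} E. Lukacs, A characterization of the gamma distribution, \emph{Ann. Math. Statist.}, 26 (1955), 319--324.

\bibitem{SN} N. Shao and Y. Nakatsukasa, Accelerating preconditioned Jacobi methods via perturbation-inspired pivoting, arXiv:2607.23187, 2026.

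\bibitem{Stewart} G. W. Stewart, The efficient generation of random orthogonal matrices with an application to condition estimators, \emph{SIAM J. Numer. Anal.}, 17 (1980), 403--409.

\bibitem{Wilkinson} J. H. Wilkinson, Note on the quadratic convergence of the cyclic Jacobi process, \emph{Numer. Math.}, 4 (1962), 296--300.

\bibitem{ZB} Z. Zhang and Z.-J. Bai, A mixed precision preconditioned Jacobi method for the symmetric eigenvalue problem, arXiv:2211.03339, 2022.

\end{thebibliography}

\end{document}
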